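# Confidence Intervals for TD(0) with Almost No Coverage Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a confidence interval for TD(0) with linear function approximation, or for any stable linear stochastic approximation, can be calibrated from one Markov trajectory of length $T$. In the previous literature, the difference between actual and nominal coverage is bounded by a power of $T$, such as $T^{-1/10}$. We show that the optimal rate is $e^{-\Theta(\sqrt T)}$.

Our approach is based on one-shot averaging. The trajectory is divided among order $\sqrt T$ virtual agents, each runs its own copy of TD(0), and their outputs are combined once. The resulting interval has coverage error at most $e^{-c\sqrt T}$, with $c$ independent of the dimension, and its length is arbitrarily close to that of the efficient normal interval. Conversely, every interval of length $O(1/\sqrt T)$ has worst-case coverage error at least $e^{-C\sqrt T}$, even with one feature and a constant mixing time.

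## 1 Introduction

Temporal difference (TD) learning is the standard method for estimating the value of a policy from a stream of transitions. Its mean squared error is well understood (Bhandari et al., 2018; Mou et al., 2024). Acting on an estimate also requires a confidence interval, and much less is known about these.

An interval is judged by its length and by its *coverage error*, the difference between its nominal level and the probability that it contains the target. The best possible length comes from the central limit theorem. The best possible coverage error at that length has been open, and it is the subject of this paper.

Our starting point is a result about a different question. Liu and Olshevsky (2021) showed that $N$ agents can run TD(0) separately, average once at the end, and still divide the variance by $N$. The reason is that the expected TD update is affine, so independent noise spreads the runs around their mean without moving it. They used this to save communication. We use it with a single learner: since splitting one long run into many short ones loses almost no accuracy, it supplies many independent estimates of the target almost for free.

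### 1.1 Related Literature

**Inference for TD and linear stochastic approximation:** Asymptotic normality of averaged iterates is due to Polyak and Juditsky (1992), and Ramprasad et al. (2023) gave a consistent online bootstrap for TD. For i.i.d. data, Samsonov et al. (2024), Wu et al. (2024) and Butyrin et al. (2025) obtained normal and bootstrap approximations at rates between $T^{-1/4}$ and $T^{-1/2}$.

For Markov data, Wu et al. (2025) and Samsonov et al. (2025) proved normal approximations at rate $\tilde O(T^{-1/4})$; see also Cai et al. (2026). Samsonov et al. (2025) also constructed a bootstrap interval with coverage error $\tilde O(T^{-1/10})$. Zeng et al. (2026) study self-normalized intervals, and Bonnerjee and Ramdas (2026) study anytime-valid envelopes. Zhu et al. (2024) form $t$-intervals from parallel runs of stochastic gradient descent. All coverage rates we know of in this literature are polynomial.

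**Intervals for a mean:** For smooth i.i.d. populations, iterating the bootstrap gives any fixed polynomial rate (Beran, 1987; Hall and Martin, 1988). He and Lam (2024) give polynomial coverage expansions for batching methods. For bounded i.i.d. data there are intervals that are conservative and asymptotically efficient (Romano and Wolf, 2000; Austern and Mackey, 2022).

**Tools we borrow:** Separating blocks of dependent data by gaps is classical (Yu, 1994). So is removing bias by random truncation (Forsythe and Leibler, 1950; Glynn and Rhee, 2014; Jacob et al., 2020). Our final step is a betting test (Waudby-Smith and Ramdas, 2024), with bets that track a Gaussian probability as in the game-theoretic central limit theorem of Shafer and Vovk (2001); see also Voráček and Orabona (2025). It is randomized in the manner of Stevens (1950). Our lower bound starts from the rare-event argument of Bahadur and Savage (1956).

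### 1.2 Our Contribution

We give a one-pass interval with nearly efficient length and coverage error $e^{-c\sqrt T}$. The guarantee holds in every dimension, from every initial state, and for one-sided bounds at all levels. It needs no smoothness of the reward distribution. A version that knows none of the problem constants has asymptotically efficient length and attains any prescribed rate $e^{-o(\sqrt T)}$.

We then prove that no interval of length $O(1/\sqrt T)$ has coverage error below $e^{-C\sqrt T}$. Together, these results identify the optimal rate up to the constant in the exponent. To our knowledge, both are new even for estimating the stationary mean of a Markov chain.

## 2 Preliminaries

We first fix the model and the performance measure, and then describe the method.

### 2.1 Linear Stochastic Approximation and TD(0)

Let $Z_1,Z_2,\dots$ be a Markov chain with kernel $P$, stationary distribution $\pi$ and an arbitrary initial distribution. At times $t=1,\dots,T$ we observe $A(Z_t)\in\mathbb R^{d\times d}$ and $b(Z_t)\in\mathbb R^d$. Write $\bar A,\bar b$ for their means under $\pi$. Given a vector $w$, the target is
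$$\mu=w^\top\theta^*,\qquad \theta^*=\bar A^{-1}\bar b .$$

We make two standard assumptions and use one constant $\Lambda\ge2$ for all the bounds. Norms are Euclidean or spectral.

**Assumption 1.** For all $z$ and $k\geq 0$, $\ \|P^k(z,\cdot)-\pi\|_{\rm TV}\le\Lambda e^{-k/\Lambda}$.

**Assumption 2.** The norms $\|A(z)\|$, $\|b(z)\|$ and $\|w\|$ are at most $\Lambda$, and $x^\top\bar Ax\ge\|x\|^2/\Lambda$ for all $x$.

For TD(0) with features $\phi$ and discount factor $\gamma$, the variable $Z_t$ is a transition $(s,r,s')$, and
$$A(Z_t)=\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^\top,\qquad b(Z_t)=r\,\phi(s).$$
Here $x^\top\bar Ax\ge(1-\gamma)\omega\|x\|^2$, where $\omega$ is the smallest eigenvalue of $E_\pi[\phi\phi^\top]$ (Bhandari et al., 2018). With $w=\phi(s)$, the target is the value that the TD fixed point assigns to state $s$.

### 2.2 Length and Coverage Error

Fix a nominal level $1-\beta$. The coverage error of a random interval $I$ is
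$$\big|\Pr(\mu\in I)-(1-\beta)\big| .$$
Over-coverage and under-coverage both count.

Coverage error is meaningful only together with a constraint on length. Define
$$\sigma^2=\lim_{T\to\infty}\frac1T\operatorname{Var}_\pi\Big(\sum_{t=1}^Tw^\top\bar A^{-1}\big(b(Z_t)-A(Z_t)\theta^*\big)\Big).$$
This is the asymptotic variance of averaged TD and the benchmark for efficiency (Mou et al., 2024). Let $\Phi$ be the standard normal distribution function and $z_\beta=\Phi^{-1}(1-\beta/2)$. The efficient normal interval has length $2z_\beta\sigma/\sqrt T$.

### 2.3 The Method

The method has constants $\alpha,\rho,\eta,\varepsilon\in(0,1)$, $B\ge 1$, $H>2$ and $K\in\mathbb N$, none of which depends on $T$ or $d$. Set
$$L=\lceil\varepsilon\sqrt T\rceil,\quad g=\lceil\eta L\rceil,\quad J=\Big\lfloor\frac T{L+g}\Big\rfloor,\quad N=\Big\lfloor\frac J{(1+\eta)K}\Big\rfloor,\quad N_0=\lceil T^{1/3}\rceil .$$
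To *take a batch* means to skip $g$ observations and let $(\hat A,\hat b)$ be the average of the next $L$. The trajectory contains $J$ batches.

Each virtual agent runs Algorithm 1. It performs $K$ steps of TD, and then spends a few more batches removing the bias left by its starting point.

> **Algorithm 1: Local run from $\theta_0$**
>
> 1. Set $\theta(0)=\theta_0$. For $k=0,\dots,K-1$, take a batch and update
> $$\theta(k+1)=\theta(k)+\alpha\big(\hat b-\hat A\theta(k)\big).\tag{1}$$
> 2. Draw an integer $G\geq 0$ with $\Pr(G\ge l)=(1-\rho)^l$. Set $D(0)=(\theta(K)-\theta(0))/K$. For $l=1,\dots,G$, take a batch and set $D(l)=D(l-1)-\alpha\hat AD(l-1)$.
> 3. Compute
> $$Y=w^\top\Big(\frac1K\sum_{k=0}^{K-1}\theta(k)+\sum_{l=0}^G(1-\rho)^{-l}D(l)\Big),$$
> and return $X$, the projection of $Y$ onto $[-B,B]$.

A normal interval around the average of the outputs would bring back a polynomial error. We combine the outputs by a recursion whose expectation is known exactly. It uses the function
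$$\psi(p)=\min\big\{\Phi'(\Phi^{-1}(p)),\ Hp,\ H(1-p)\big\},\qquad \psi(0)=\psi(1)=0 .$$

> **Algorithm 2: One-shot confidence interval**
>
> 1. Run (1) for $N_0$ steps from the origin. Let $\theta_0$ be the average of the iterates $\theta(0),\dots,\theta(N_0-1)$.
> 2. Run Algorithm 1 from $\theta_0$ a total of $N_0$ times. Let $\hat s^2$ be the sample variance of the outputs.
> 3. Run Algorithm 1 from $\theta_0$ another $N$ times, obtaining $X_1,\dots,X_N$.
> 4. Put $t_v=1+\eta^2-v/N$ and $h_v=\min\{1/(4BH),\ 1/(\hat s\sqrt{Nt_{v-1}})\}$. For $a\in(0,1)$ and $m\in[-B,B]$, define $p_N(a,m)$ by
> $$p_0=a,\qquad p_v=p_{v-1}+h_v\,(X_v-m)\,\psi(p_{v-1}).\tag{2}$$
> 5. Draw $U$ uniformly from $(0,1)$. Let $m_a=\sup\{m\in[-B,B]:p_N(a,m)\ge U\}$, with $m_a=-B$ if the set is empty.
> 6. Return $I_T=(m_{\beta/2},\,m_{1-\beta/2}]$. If the batches run out at any point, set every $m_a$ to zero.

**Computational cost:** Each observation enters at most one matrix-vector product, which takes $O(d)$ time for TD(0). The method stores $O(d+\sqrt T)$ numbers. The endpoints can be found by bisection in $O(T)$ further operations on real numbers, without affecting the rate (see the remark after Lemma 3).

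### 2.4 Why $\sqrt T$ Agents?

The following informal argument explains the rate. Markov noise biases TD iterates (Huo et al., 2023), so the batches must be separated. A gap of length $g$ leaves a dependence of size $e^{-cg}$. This favors a few agents with long stretches of data.

On the other hand, an agent's output can occasionally be wrong by a constant, which moves the average by order $1/N$. For (2) to remain a probability, this movement must be smaller than the standard error $1/\sqrt T$. So we need at least order $\sqrt T$ agents, and each has only order $\sqrt T$ observations. Theorem 2 shows that no other method escapes this trade-off.

## 3 Coverage Analyses

We now state the two main results. Their proofs are in the supplementary information.

### 3.1 The Coverage Error of the One-Shot Interval

Let $\bar X=\frac1N\sum_vX_v$ be the one-shot average.

**Theorem 1.** *Fix $\Lambda\ge2$ and $\beta,\delta\in(0,1)$. There are constants for Algorithm 2, and numbers $c>0$ and $T_0$, all depending only on $(\Lambda,\beta,\delta)$, such that (a) and (b) hold for every $T\ge T_0$ and every problem satisfying Assumptions 1–2.*

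*(a) We have*
$$\sup_{a\in(0,1)}\big|\Pr(\mu\le m_a)-a\big|\le\tfrac12e^{-c\sqrt T}.$$
*In particular, the coverage error of $I_T$ is at most $e^{-c\sqrt T}$.*

*(b) If $\sigma\ge1/\Lambda$, then with probability at least $1-\delta$, the endpoints of $I_T$ are within $\delta\sigma/\sqrt T$ of $\bar X-z_\beta\sigma/\sqrt T$ and $\bar X+z_\beta\sigma/\sqrt T$, respectively.*

*(c) Let $\kappa_T=o(\sqrt T)$. The constants can instead be chosen as functions of $T$, depending only on $\beta$ and the sequence $(\kappa_T)$, so that the following holds. Consider any fixed problem that satisfies Assumption 1 for some $\Lambda$, with $A$ and $b$ bounded, all eigenvalues of $\bar A$ in the open right half-plane, and $\sigma>0$. Then the coverage error is at most $e^{-\kappa_T}$ for all large $T$, and $\sqrt T\,|I_T|\to2z_\beta\sigma$ in probability.*

By part (b), $I_T$ is essentially the interval one would report around $\bar X$ if $\sigma$ were known. The recursion (2) and the variable $U$ only make a small adjustment to its endpoints. By part (a), that adjustment removes the coverage error to every polynomial order.

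**Comparison to earlier work:** Samsonov et al. (2025) also consider a scalar functional, bounded data and a uniformly ergodic chain. Their coverage error is $\tilde O(T^{-1/10})$. Part (c) gives, for example, $e^{-\sqrt T/\log T}$ at the same asymptotic length.

A better Berry–Esseen bound could not give such a rate, since the error of the normal approximation is in general of order $T^{-1/2}$ even for i.i.d. sums. Unlike Edgeworth-based corrections, our method needs no Cramér condition, so it applies to discrete rewards.

The earlier results describe the usual averaged iterate, whereas we change the algorithm. Our constants are also large, and we have not tried to optimize them.

### 3.2 A Matching Lower Bound

Let $\mathcal C$ be the class of stationary finite-state TD(0) problems with $\phi\equiv1$, $w=1$, $\gamma=1/2$ and rewards $\pm1/2$ that satisfy Assumptions 1–2 with $\Lambda=2$ and have $\sigma\ge1/2$.

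**Theorem 2.** *For every $\ell\ge1$ there are $C$ and $T_0$ such that the following holds for $T\ge T_0$ and $0<\beta\le1/4$. Let $I$ be any interval computed from the $T$ observations, possibly with randomization. Suppose that $\Pr(|I|\le\ell/\sqrt T)\ge3/4$ on every problem in $\mathcal C$. Then the coverage error of $I$ is at least $e^{-C\sqrt T}$ on some problem in $\mathcal C$.*

The theorem places no limit on time or memory, and it allows intervals longer than the efficient one by any constant factor. The obstruction comes from dependence: for the mean of bounded i.i.d. observations, Lemma 3 below shows that (2) has coverage error exactly zero.

The proof begins with a chain that makes rare excursions of length about $\sqrt T$, on which every short interval fails. That chain mixes too slowly to belong to $\mathcal C$. We connect it to chains in $\mathcal C$ through a family on which the coverage error, suitably normalized, is a polynomial. Extrapolating the relevant terms of this polynomial costs only a factor $e^{O(\sqrt T)}$.

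## 4 Conclusion

We have shown that the optimal coverage error for TD(0) and linear stochastic approximation under Markov sampling is $e^{-\Theta(\sqrt T)}$. One-shot averaging attains it by converting a dependent trajectory into nearly independent, nearly unbiased replicates at almost no cost in variance.

Our results concern scalar functionals of linear problems. We do not know whether asymptotically efficient length, with no slack $\delta$, is compatible with a fixed constant $c$ in the exponent. The lower bound uses chains with order $\sqrt T$ states, so a faster rate may be possible on a fixed, fully observed state space.

## References

- Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. Preprint.
- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*
- Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika*.
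- Bhandari, J., Russo, D. and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Bonnerjee, S. and Ramdas, A. (2026). A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570.
- Butyrin, B. et al. (2025). Improved central limit theorem and bootstrap approximations for linear stochastic approximation. Preprint.
- Cai, Z., Qin, Y. and Zhang, Z. (2026). Berry–Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538.
- Forsythe, G. E. and Leibler, R. A. (1950). Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*
- Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.*
- Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika*.
- He, S. and Lam, H. (2024). Higher-order coverage errors of batching methods via Edgeworth expansions on $t$-statistics. *Ann. Statist.*
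- Huo, D., Chen, Y. and Xie, Q. (2023). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *SIGMETRICS*.
- Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B*.
- Liu, R. and Olshevsky, A. (2021). Distributed TD(0) with almost no communication. arXiv:2104.07855.
- Mou, W., Pananjady, A., Wainwright, M. J. and Bartlett, P. L. (2024). Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. *Math. Stat. Learn.*
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Ramprasad, P. et al. (2023). Online bootstrap inference for policy evaluation in reinforcement learning. *JASA*.
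- Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.
- Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*
- Samsonov, S., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2024). Gaussian approximation and multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation with applications to TD learning. *NeurIPS*.
- Samsonov, S., Sheshukova, M., Moulines, E. and Naumov, A. (2025). Statistical inference for linear stochastic approximation with Markovian noise. *NeurIPS*.
- Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.
- Stevens, W. L. (1950). Fiducial limits of the parameter of a discontinuous distribution. *Biometrika*.
- Voráček, V. and Orabona, F. (2025). STaR-Bets: Sequential target-recalculating bets for tighter confidence intervals. *NeurIPS*.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*.
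- Wu, W., Li, G., Wei, Y. and Rinaldo, A. (2024). Statistical inference for policy evaluation with temporal difference learning. Preprint.
- Wu, W., Wei, Y. and Rinaldo, A. (2025). Uncertainty quantification for Markov chain induced martingales with application to temporal difference learning. Preprint.
- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*
- Zeng, M., Zhang, Y. and Shao, X. (2026). Self-normalized inference for constant-stepsize temporal-difference learning under Markovian sampling. arXiv:2608.10896.
- Zhu, W., Lou, Z., Wei, Z. and Wu, W. B. (2024). High confidence level inference is almost free using parallel stochastic optimization. Preprint.

# Supplementary Information

We collect four lemmas and then prove the two theorems.

## A Notations and Preliminary Results

In Sections A and B, $C$ denotes a constant depending only on $\Lambda$, which may change from line to line. For a random vector $x$ we write $\|x\|_r=(E\|x\|^r)^{1/r}$. We take
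$$\alpha=\Lambda^{-3},\qquad\rho=\Lambda^{-4}/8 .$$
Assumption 2 gives $\|\bar A^{-1}\|\le\Lambda$, $\|\theta^*\|\le\Lambda^2$ and $|\mu|\le\Lambda^3$. It also gives $\|x-\alpha\bar Ax\|^2\le(1-\Lambda^{-4})\|x\|^2$, so
$$\|x-\alpha\bar Ax\|\le(1-4\rho)\|x\| .\tag{3}$$

### A.1 Batches

In the *ideal model*, the algorithm has an unlimited supply of independent batches, each computed from $L$ steps of a stationary copy of the chain. For a batch, let $\zeta=\hat b-\hat A\theta^*$. In the ideal model $E\hat A=\bar A$ and $E\zeta=0$.

**Lemma 1.** *Suppose Assumptions 1–2 hold.*

*(a) The joint law of the $J$ actual batches is within $J\Lambda e^{-g/\Lambda}$ in total variation of the law of $J$ ideal batches.*

*(b) There is $C_1=C_1(\Lambda)$ such that, for an ideal batch, any $r\ge2$, and any random vector $x$ independent of the batch,*
$$\|\zeta\|_r\le C_1\sqrt{r/L},\qquad\|(\hat A-\bar A)x\|_r\le C_1\sqrt{r/L}\,\|x\|_r .$$

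*(c) For an ideal batch, $\big|\operatorname{Var}(w^\top\bar A^{-1}\zeta)-\sigma^2/L\big|\le C/L^2$.*

*Proof.* (a) Given all earlier batches, the first state of a batch has a law within $\Lambda e^{-g/\Lambda}$ of $\pi$. Replace the batches by ideal ones, one at a time.

(b) Let $f$ be a vector-valued function with $\|f(z)\|\le1$ and mean zero under $\pi$. Assumption 1 gives $\|P^kf(z)\|\le2\Lambda e^{-k/\Lambda}$. Hence $F=\sum_{k\ge0}P^kf$ is bounded by $C$ and satisfies $f=F-PF$. Therefore
$$\sum_{t=1}^Lf(Z_t)=\sum_{t=1}^L\big(F(Z_{t+1})-PF(Z_t)\big)+F(Z_1)-F(Z_{L+1}).$$
The sum on the right is a martingale with bounded increments.

By Theorem 3.5 of Pinelis (1994), a sum of $L$ martingale differences in a Hilbert space, each of norm at most $M$, has norm at least $u$ with probability at most $2e^{-u^2/(2LM^2)}$. Integrating this tail gives $\|\sum_tf(Z_t)\|_r\le C\sqrt{rL}$. After rescaling, apply this to $b(z)-A(z)\theta^*$ and, conditionally on $x$, to $(A(z)-\bar A)x$.

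(c) Let $c_k$ be the lag-$k$ autocovariance of $w^\top\bar A^{-1}(b(Z_t)-A(Z_t)\theta^*)$. The variance equals $L^{-1}\sum_{|k|<L}(1-|k|/L)c_k$, while $\sigma^2=\sum_kc_k$. The claim follows from $|c_k|\le Ce^{-|k|/\Lambda}$. ∎

Let $r_L=(\rho/C_1)^2L$, and assume that $T$ is large enough that $r_L\ge4$. By (3) and Lemma 1(b), for $x$ independent of an ideal batch,
$$\|x-\alpha\hat Ax\|_r\le(1-3\rho)\|x\|_r\qquad(2\le r\le r_L).\tag{4}$$

### A.2 The Output of One Agent

The rest of Section A is in the ideal model.

**Lemma 2.** *Run Algorithm 1 from a fixed $\theta_0$, and let $\Delta=\|\theta_0-\theta^*\|$. Then:*

*(a) $EY=\mu$.*

*(b) $\|Y-\mu\|_r\le C(\Delta+\sqrt{r/L})$ for $2\le r\le r_L$.*

*(c) If $\Delta\le L^{-1/2}$, then*
$$\Big|\,\|Y-\mu\|_2-\frac\sigma{\sqrt{KL}}\Big|\le\frac CL+\frac C{K\sqrt L}.$$

*Proof.* Put $x(k)=\theta(k)-\theta^*$, and index the batch used at step $k$ by $k$. Then $x(k+1)=x(k)-\alpha\hat A_kx(k)+\alpha\zeta_k$. By (4) and Lemma 1(b),
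$$\|x(k)\|_r\le\Delta+C\sqrt{r/L}.\tag{5}$$
Averaging the recursion over $k$ and multiplying by $(\alpha\bar A)^{-1}$ gives
$$\frac1K\sum_{k=0}^{K-1}x(k)+(\alpha\bar A)^{-1}D(0)=\frac{\bar A^{-1}}K\sum_{k=0}^{K-1}\big(\zeta_k-(\hat A_k-\bar A)x(k)\big).\tag{6}$$
The summands on the right are martingale differences.

Let $S=\sum_{l=0}^G(1-\rho)^{-l}D(l)$. We may regard $D(l)$ as defined for all $l$, independently of $G$. By (4),
$$\|S\|_r\le\sum_{l\ge0}\Big(\frac{1-3\rho}{1-\rho}\Big)^l\|D(0)\|_r\le C\|D(0)\|_r .$$
Given the first $K$ batches, the mean of $S$ is $\sum_{l\ge0}(\mathrm{Id}-\alpha\bar A)^lD(0)=(\alpha\bar A)^{-1}D(0)$. By (6), we can write $Y-\mu=E_0+E_1+E_2$, where
$$E_0=\frac{w^\top\bar A^{-1}}K\sum_k\zeta_k,\qquad E_1=-\frac{w^\top\bar A^{-1}}K\sum_k(\hat A_k-\bar A)x(k),\qquad E_2=w^\top\big(S-(\alpha\bar A)^{-1}D(0)\big).$$
Each term has mean zero, which proves (a).

Lemma 1(b) and (5) give
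$$\|E_0\|_r\le C\sqrt{r/L},\qquad\|E_1\|_r\le C\sqrt{r/L}\,\big(\Delta+\sqrt{r/L}\big),\qquad\|E_2\|_r\le\frac CK\big(\Delta+\sqrt{r/L}\big).$$
Since $r/L\le C$, this proves (b).

The $\zeta_k$ are independent, so Lemma 1(c) gives $\big|\|E_0\|_2-\sigma/\sqrt{KL}\big|\le C/L$. Combining this with the bounds on $E_1$ and $E_2$ at $r=2$ proves (c). ∎

Equations (5) and (6) also apply to step 1 of Algorithm 2, with $N_0$ in place of $K$. Using the orthogonality of martingale differences in (6), we obtain
$$\|\theta_0-\theta^*\|_{r_L}\le C,\qquad\|\theta_0-\theta^*\|_2\le\frac C{N_0}+\frac C{\sqrt{N_0L}}=o(L^{-1/2}).\tag{7}$$

By Lemma 2(b), there is a constant $C_2=C_2(\Lambda)$ with $\|Y\|_{r_L}\le C_2$. This holds both for the random $\theta_0$ of Algorithm 2 and for any fixed $\theta_0$ with $\Delta\le1$. We take
$$B=\max\{eC_2,\ 2\Lambda^3\}.$$
In both cases, the projection has an exponentially small effect:
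$$E(X-Y)^2\le E\big[Y^2\mathbf 1\{|Y|>B\}\big]\le B^{2-r_L}E|Y|^{r_L}\le B^2e^{-r_L}.\tag{8}$$

The variables $G$ are independent of the data, and different agents use different batches. Hence the outputs of all $N_0+N$ agents are i.i.d. given $\theta_0$.

### A.3 Combining the Outputs

The next lemma bounds the coverage error without any normal approximation.

**Lemma 3.** *The endpoint $m_a$ is nondecreasing in $a$. Moreover, for $a\in(0,1)$ and $m\in(-B,B)$:*

*(a) $m\le m_a$ if and only if $p_N(a,m)\ge U$.*

*(b) $\big|\Pr(m\le m_a)-a\big|\le N\,E\big|E[X_1\mid\theta_0]-m\big|$.*

*Proof.* The function $\Phi'(\Phi^{-1}(p))$ has derivative $-\Phi^{-1}(p)$, so it is concave. Thus $\psi$ is concave, vanishes at $0$ and $1$, and lies below $H\min\{p,1-p\}$. It follows that $\psi$ is $H$-Lipschitz.

Since $|h_v(X_v-m)|\le1/(2H)$, each step of (2) is an increasing bijection of $(0,1)$ as a function of $p_{v-1}$. It is also decreasing in $m$. So $p_N(a,m)$ is continuous, increasing in $a$ and decreasing in $m$. This gives the monotonicity of $m_a$ and part (a).

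By (a), $\Pr(m\le m_a)=E\,p_N(a,m)$. Given $\theta_0$, the output $X_v$ is independent of $h_v$ and $p_{v-1}$. Therefore
$$E\,p_N(a,m)-a=\sum_{v=1}^NE\Big[h_v\,\psi(p_{v-1})\,\big(E[X_v\mid\theta_0]-m\big)\Big].$$
Part (b) follows because $0\le h_v\psi\le1$. ∎

*Remark.* Applying (b) at $m=\mu\pm e^{-\sqrt T}$ shows that it suffices to compute the endpoints to accuracy $e^{-\sqrt T}$. This takes $O(\sqrt T)$ bisection steps, each of cost $O(N)$.

The last lemma shows that, on the Gaussian scale, (2) approximately adds up its inputs. It is needed only for the length of the interval.

**Lemma 4.** *Fix $a$, $\eta$ and $H$. For each $N$, let $\xi_1,\dots,\xi_N$ be i.i.d. with*
$$|\xi_v|\le\frac\eta{2H},\qquad N\,E\xi_1^2\to1,\qquad N^2E\xi_1^4=O(1).$$
*Let $p_0=a$ and $p_v=p_{v-1}+t_{v-1}^{-1/2}\xi_v\psi(p_{v-1})$. Put $y_v=\sqrt{t_v}\,\Phi^{-1}(p_v)$ and $S_v=\xi_1+\dots+\xi_v$. Let $\Omega$ be the event that $|y_0|+\max_v|S_v|\le\eta(H-2)$. Then $(y_N-y_0-S_N)\mathbf 1_\Omega\to0$ in probability.*

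*Proof.* Implied constants here may depend on $\eta$ and $H$. Let $\tau$ be the first $v$ with $|y_v|>\eta(H-1)$, or $N$ if there is none.

For $1\le v\le\tau$, put $u=\Phi^{-1}(p_{v-1})$ and $q=\xi_v/\sqrt{t_{v-1}}$. Since $t_{v-1}\ge\eta^2$, we have $|u|\le H-1$ and $|q|\le1/(2H)$. The Mills ratio bound $\Phi'(u)\le(1+|u|)(1-\Phi(|u|))$ shows that $\psi(p_{v-1})=\Phi'(u)$. It also shows that $\Phi(u)+q\Phi'(u)$ stays inside $(0,1)$ on this compact range of $(u,q)$. Taylor's theorem gives, uniformly on that range,
$$\Phi^{-1}(p_v)=\Phi^{-1}\big(\Phi(u)+q\Phi'(u)\big)=u+q+\tfrac12uq^2+O(|q|^3).$$
Multiply by $\sqrt{t_v}=\sqrt{t_{v-1}}\,\big(1-\frac1{2Nt_{v-1}}+O(N^{-2})\big)$ and use $|\xi_v|/N\le|\xi_v|^3+N^{-3/2}$. This yields
$$y_v=y_{v-1}+\xi_v+\frac{y_{v-1}}{2t_{v-1}}\Big(\xi_v^2-\frac1N\Big)+O\big(|\xi_v|^3+N^{-3/2}\big).$$
Summing up to $\tau$,
$$y_\tau-y_0-S_\tau=\sum_{v\le\tau}\frac{y_{v-1}}{2t_{v-1}}\big(\xi_v^2-E\xi_v^2\big)+O\Big(|NE\xi_1^2-1|+\sum_{v\le N}|\xi_v|^3+N^{-1/2}\Big).$$
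The first sum is a martingale with bounded predictable coefficients, so its variance is $O(NE\xi_1^4)=O(1/N)$. Also $E\sum_v|\xi_v|^3=O(N^{-1/2})$. Hence $y_\tau-y_0-S_\tau\to0$ in probability.

On $\Omega$, whenever this difference is at most $\eta$ in absolute value, we have $|y_\tau|\le\eta(H-1)$. That forces $\tau=N$, which completes the proof. ∎

## B Proof of Theorem 1

We have already chosen $\alpha$, $\rho$ and $B$. Set
$$R=z_\beta+\frac2{\sqrt\delta},\qquad\eta=\frac\delta{9R},\qquad H=2+\frac{8R}\eta .$$
Choose an integer $K\ge4/(\eta\rho)$ such that $C\Lambda/\sqrt K\le\eta/2$, where $C$ is the constant in Lemma 2(c). Finally, set $\varepsilon=\eta/(8BHK\Lambda)$.

With these choices $R\ge2$ and $\eta\le1/18$. The quantities $L,g,J,N,r_L$ are all of order $\sqrt T$, and
$$NKL/T\to(1+\eta)^{-2}.\tag{9}$$

We first pass to the ideal model. Apart from the batches taken in step 2 of Algorithm 1, the method uses $N_0+(N_0+N)K$ batches. For large $T$, the number left over is at least
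$$\eta KN-(K+1)N_0\ge\frac2\rho(N_0+N).$$
The $N_0+N$ variables $G$ are independent and geometric, with mean below $1/\rho$. By a Chernoff bound, their sum exceeds the number left over with probability at most $e^{-c'N}$, where $c'>0$ depends only on $\rho$. Together with Lemma 1(a), this shows that the actual and ideal outputs differ in total variation by at most
$$J\Lambda e^{-g/\Lambda}+e^{-c'N}.\tag{10}$$

**Proof of part (a):** In the ideal model, Lemma 2(a) and (8) give
$$E\big|E[X_1\mid\theta_0]-\mu\big|\le E|X_1-Y_1|\le Be^{-r_L/2}.$$
Apply Lemma 3(b) with $m=\mu$ and add (10). For every $a$,
$$\big|\Pr(\mu\le m_a)-a\big|\le NBe^{-r_L/2}+J\Lambda e^{-g/\Lambda}+e^{-c'N}.$$
For a suitable $c>0$ and all large $T$, the right side is at most $\frac12e^{-c\sqrt T}$. The claim about $I_T$ follows from
$$\Pr(\mu\in I_T)=\Pr(\mu\le m_{1-\beta/2})-\Pr(\mu\le m_{\beta/2}).$$

**Proof of part (b):** By (10), we may work in the ideal model. Take an arbitrary sequence of problems, one for each $T$, satisfying Assumptions 1–2 and $\sigma\ge1/\Lambda$. We show that the failure probability has limit superior at most $\delta/2$. Since the sequence is arbitrary, this gives a uniform $T_0$.

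We begin with the variance estimate. By (7), $\|\theta_0-\theta^*\|\le L^{-1/2}$ with probability tending to one. For such $\theta_0$, let $s^2=E[(X_1-\mu)^2\mid\theta_0]$. Lemma 2, inequality (8) and the choice of $K$ give, for large $T$,
$$\Big|\frac{s\sqrt{KL}}\sigma-1\Big|\le\eta,\qquad E[(X_1-\mu)^4\mid\theta_0]=O(s^4),\qquad\big|E[X_1\mid\theta_0]-\mu\big|\le Be^{-r_L/2}.\tag{11}$$
The middle bound uses $|X_1-\mu|\le|Y_1-\mu|$. By Chebyshev's inequality, $|\hat s/s-1|\le T^{-1/12}$ with probability tending to one. From now on, condition on any $\theta_0$ and $\hat s$ with these properties.

Let $\lambda=\hat s/\sqrt N$. By (9) and (11), for large $T$,
$$\Big|\frac{\lambda\sqrt T}\sigma-1\Big|\le4\eta,\qquad\hat s\sqrt N=N\lambda\ge\frac1{2\Lambda K\varepsilon}=\frac{4BH}\eta.\tag{12}$$
The second bound implies that $h_v=1/(\hat s\sqrt{Nt_{v-1}})$ for all $v$.

Put
$$W_v=\frac1{\hat s\sqrt N}\sum_{j\le v}(X_j-\mu),\qquad\Gamma=\Phi^{-1}(U).$$
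Then $\bar X=\mu+\lambda W_N$. By (11), Kolmogorov's maximal inequality and Chebyshev's inequality, the event
$$\mathcal G=\Big\{\max_v|W_v|\le R,\ |\Gamma|\le R\Big\}$$
has probability at least $1-2/R^2-o(1)\ge1-\delta/2-o(1)$.

Fix $a\in\{\beta/2,1-\beta/2\}$. Let $y_0=\sqrt{1+\eta^2}\,\Phi^{-1}(a)$, so that $|y_0|\le2R$. Let $x$ range over the finitely many multiples of $\eta$ in $[-5R,5R]$. For large $T$, all the points $\mu+x\lambda$ lie in $(-B,B)$.

At $m=\mu+x\lambda$, the recursion (2) is the recursion of Lemma 4 with
$$\xi_v=\frac{X_v-m}{\hat s\sqrt N},\qquad S_v=W_v-\frac{xv}N .$$
The hypotheses of that lemma follow from (11) and (12). On $\mathcal G$ we have $|y_0|+\max_v|S_v|\le8R=\eta(H-2)$. Since $t_N=\eta^2$, the lemma shows that on $\mathcal G$, simultaneously for all grid points,
$$\eta\,\Phi^{-1}\big(p_N(a,\mu+x\lambda)\big)=y_0+W_N-x+o_P(1).$$

Define $x^*=y_0+W_N-\eta\Gamma$, which satisfies $|x^*|\le4R$ on $\mathcal G$. Outside an event of vanishing probability, Lemma 3(a) now gives:

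- $\mu+x\lambda\le m_a$ at every grid point $x\le x^*-\eta$;
- $\mu+x\lambda>m_a$ at every grid point $x\ge x^*+\eta$.

Hence $|m_a-\mu-x^*\lambda|\le2\eta\lambda$. Since $|y_0-\Phi^{-1}(a)|\le\eta R$ and $|\Gamma|\le R$, it follows that
$$\big|m_a-\bar X-\Phi^{-1}(a)\lambda\big|\le(2\eta+2\eta R)\lambda\le3\eta R\lambda .$$
Finally, (12) gives
$$\Big|m_a-\bar X-\Phi^{-1}(a)\frac\sigma{\sqrt T}\Big|\le\big(3\eta R(1+4\eta)+4\eta R\big)\frac\sigma{\sqrt T}\le\frac{\delta\sigma}{\sqrt T}.$$

**Proof of part (c):** For each integer $k\ge2$, apply parts (a) and (b) with $\Lambda=k$ and $\delta=1/k$, and let $c_k$ be the resulting exponent. Choose $T_2<T_3<\cdots$ so that, for all $T\ge T_k$, both parts hold and $c_k\sqrt T\ge\kappa_T$. Use the $k$th set of constants when $T_k\le T<T_{k+1}$.

The assumptions become weaker as $\Lambda$ grows. So the conclusion holds for every fixed problem with $\sigma>0$ that satisfies Assumptions 1–2 for some $\Lambda$.

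Now suppose only that the eigenvalues of $\bar A$ have positive real parts. By Lyapunov's theorem, there is $Q\succ0$ with $Q\bar A+\bar A^\top Q=\mathrm{Id}$. Replace $(A,b,w)$ by $(Q^{1/2}AQ^{-1/2},\,Q^{1/2}b,\,Q^{-1/2}w)$. This leaves $\mu$, $\sigma$ and every output $Y$ unchanged, and the new problem satisfies Assumption 2 for some $\Lambda$. ∎

## C Proof of Theorem 2

We use two classical facts about a real polynomial $f$ of degree at most $k$ with $|f|\le M$ on $[-1,1]$ (Rivlin, 1990):

- Markov's inequality: $|f'|\le k^2M$ on $[-1,1]$.
- Chebyshev's growth bound: $|f(3)|\le(3+\sqrt8)^kM\le6^kM$.

On $\mathcal C$ we have $A\equiv1/2$ and $b(Z_t)=y_t/2$, where $y_t\in\{-1,1\}$. The observations are therefore the signs $y=(y_1,\dots,y_T)$, and $\mu=E_\pi y_1$. Let $F(y)\in[0,1]$ be the probability that $0\in I$ given $y$. Let $\mathcal E$ be the supremum of the coverage error over $\mathcal C$. We may assume that $\mathcal E\le1/32$, and we take $T$ large in terms of $\ell$.

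**A family of chains.** Let $n=\lceil32\ell\sqrt T\rceil$. For parameters $u$ and $x$, define a chain $(i_t)$ on $\{0,1,\dots,n\}$ as follows.

- From $0$, it moves to $1$ with probability $u$ and otherwise stays.
- From $1\le j<n$, it moves to $j+1$ with probability $x$ and otherwise returns to $0$.
- From $n$, it returns to $0$.

Put $\nu=u(1+x+\dots+x^{n-1})$. When $i_t=0$, the sign $y_t$ is drawn afresh with mean $\nu$. When $i_t\neq0$, we set $y_t=-1$. The state of the TD problem is $(i_t,y_t)$.

The stationary probabilities of $0$ and of $j\ge1$ are $1/(1+\nu)$ and $ux^{j-1}/(1+\nu)$, respectively. Hence $\mu=0$ throughout the family. Start the chain in stationarity and define
$$\mathcal D(x,u)=(1+\nu)\big(E_{x,u}F(y)-(1-\beta)\big).$$

Expand $\mathcal D$ as a sum over paths $(i_t,y_t)_{t\le T}$. Each term is $F(y)-(1-\beta)$ multiplied by an initial weight ($1$ or $ux^{j-1}$), by $T-1$ transition probabilities, and by a factor $(1+\nu y_t)/2$ for each visit to $0$. Thus $\mathcal D$ is a polynomial:
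$$\mathcal D(x,u)=\sum_{k=0}^{2T}d_k(x)u^k .$$
Each excursion from $0$, including one in progress at time $1$, contributes one factor $u$ and degree at most $n-1$ in $x$. The same is true of each factor $\nu$, and $x$ appears nowhere else. Consequently,
$$\deg d_k\le kn.\tag{13}$$

**Step 1: $\mathcal D$ is large at a slowly mixing chain.** Take $x=1$ and $u_1=1/(16T)$. Then $\nu_1=nu_1$ lies between $2\ell/\sqrt T$ and $3\ell/\sqrt T$.

The problem with i.i.d. signs of mean $\nu_1$ belongs to $\mathcal C$. An interval of length at most $\ell/\sqrt T$ cannot contain both $0$ and $\nu_1$. So on that problem,
$$\Pr(0\in I)\le\beta+\mathcal E+\tfrac14 .$$

Under the parameters $(1,u_1)$, the chain $(i_t)$ stays at $0$ for all $T$ steps with probability at least $1-\nu_1-1/16$. Given this event, the signs are i.i.d. with mean $\nu_1$. Therefore
$$|\mathcal D(1,u_1)|\ge(1-\beta)-\Big(\beta+\mathcal E+\frac14+\nu_1+\frac1{16}\Big)\ge\frac18.\tag{14}$$

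**Step 2: only a bounded number of coefficients matter there.** Keep $x=1$ and let $u$ be complex with $|u|\le2u_1$. Then $\nu=nu$ satisfies $|\nu|\le6\ell/\sqrt T$.

Fix a path $(i_t)$. The sum over signs is the expectation of
$$\big(F(y)-(1-\beta)\big)\prod_{t:\,i_t=0}(1+\nu y_t),$$
where the signs at visits to $0$ are independent and uniform. For a uniform sign, $E|1+\nu y_t|^2=1+|\nu|^2$. By the Cauchy–Schwarz inequality, the sum over signs has modulus at most $(1+|\nu|^2)^{T/2}\le e^{18\ell^2}$.

The moduli of the weights of the paths $(i_t)$ add up to at most
$$(1+|\nu|)\big(|1-u|+|u|\big)^{T-1}\le2e^{1/4}\le3 .$$
Hence $|\mathcal D(1,u)|\le M_0:=3e^{18\ell^2}$ on the disc $|u|\le2u_1$. Cauchy's estimate gives $|d_k(1)|u_1^k\le M_02^{-k}$.

Let $k_0=\lceil\log_2(16M_0)\rceil$, which depends only on $\ell$. The terms with $k>k_0$ contribute at most $1/16$ to $\mathcal D(1,u_1)$. By (14),
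$$\sum_{k=0}^{k_0}|d_k(1)|\,u_1^k\ge\frac1{16}.\tag{15}$$

**Step 3: these coefficients are controlled by $\mathcal E$.** Let $0\le x\le1/2$ and $0\le u\le1/T$, so that $\nu\le2/T$. We check that this problem belongs to $\mathcal C$.

From every state, the chain $(i_t)$ moves to $0$ with probability at least $1/2$. By Doeblin's argument, the law of $(i_t,y_t)$ after $k$ steps is within $2^{-k}$ of stationarity. For the chain of transitions, the corresponding bound is $2\cdot2^{-k}\le2e^{-k/2}$. So Assumption 1 holds with $\Lambda=2$, and Assumption 2 is immediate.

For the variance, let $f(i)=E[y_t\mid i_t=i]$. This function has mean zero, with $|f|\le1$ and $E_\pi|f|\le2\nu$. For $k\ge1$,
$$|E\,y_1y_{1+k}|=|E\,f(i_1)f(i_{1+k})|\le4\nu\,2^{-k}.$$
Thus $\sigma^2\ge1-8\nu\ge1/4$, and the problem belongs to $\mathcal C$.

Its target is $0$, so $|\mathcal D(x,u)|\le2\mathcal E$ on this rectangle of parameters. For fixed $x$, the polynomial $\mathcal D(x,\cdot)$ has degree at most $2T$. Applying Markov's inequality $k$ times on $[0,1/T]$ gives
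$$|d_k(x)|\le2\mathcal E\,(8T^3)^k\qquad(0\le x\le1/2).$$
The affine map from $[0,1/2]$ to $[-1,1]$ sends $1$ to $3$. So (13) and Chebyshev's growth bound give
$$|d_k(1)|\le2\mathcal E\,(8T^3\,6^n)^k .$$

Substituting this into (15), we obtain
$$\frac1{16}\le2\mathcal E\,(k_0+1)\,(T^26^n)^{k_0}.$$
Since $n=\lceil32\ell\sqrt T\rceil$ and $k_0$ depends only on $\ell$, it follows that $\mathcal E>e^{-C\sqrt T}$ for a constant $C=C(\ell)$ and all large $T$. ∎
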